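\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bb}{{\mathbf b}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\mv}{{\mathbf m}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\Fib}{{\mathcal F}_T^{\mathbf b}}

\title{A counting proof that basic moves connect\\
bounded contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of \cite{RY}: if every
cell of a two-way contingency table has a positive upper bound, then
the basic $2\times2$ moves connect all bounded tables with the same
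margins. We subtract one table from the other and choose a row of the
difference with the most positive entries. This row leads directly to
a basic move that brings the two tables closer. The proof uses no
ideals, Graver bases, cycles or computer calculations, and it depends
on no earlier result. It also allows unbounded cells and bounds the
number of moves.

{\bf keywords}: Basic move, Distance reduction, Markov subbasis
\end{abstract}

\section{Introduction}

Exact tests for contingency tables are often carried out by a random
walk on the tables with the observed margins, as proposed by
\cite{DS}. The moves of the walk must connect all these tables. For
two-way tables without bounds, the basic moves on $2\times2$ subtables
are enough. With upper bounds on the cells, a path of basic moves may
leave the admissible set, and connectivity needs a new argument.

When all bounds equal one, connectivity is the interchange theorem of
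\cite{Ryser}. See \cite{Brualdi} for a survey of that case, and
\cite{Anstee} and \cite{Chen92} for the combinatorial study of matrices
with given margins and further restrictions on the entries. The main
theorem of \citet[Theorem~3]{RY} treats arbitrary positive bounds.
Its proof passes to $I\times J\times2$ tables and applies a criterion
of \cite{CDY} for radical ideals. The criterion is checked using the
circuits of the complete bipartite graph, a polynomial identity, and an
induction whose first case is a computer calculation.

The simplest earlier approach that we know, and the closest to ours, is
that of \cite{HT}. It is written for zero-one tables, but it adapts to
positive bounds. It follows the distance reduction method of
\cite{TA}. Hara and Takemura show that if the difference of two tables
contains a certain arrangement of four signs, a \emph{strong crossing
pattern}, then a move applied to one of the tables reduces their
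distance (their Condition~2.1 and Theorem~2.1). For two-way tables they
find this pattern in the loops, that is, in the moves with alternating
signs on a cycle of cells. They reach an arbitrary difference through
two further facts: it is a sum of Graver basis elements without
cancellation, and the Graver basis consists of the loops (their
Proposition~2.1 and Section~3.1).

We keep their pattern and their choice between the two tables. Our
contribution is to find the pattern directly in an arbitrary
difference, by comparing the numbers of positive entries in two rows.
No cycle has to be found or shortened, and the difference does not have
to be decomposed. The comparison is a variant of a familiar observation:
two rows of a zero-one matrix whose supports are not nested contain a
$2\times2$ permutation matrix. See \cite{BK} for the role of such
submatrices in bipartite tournaments. Here we apply the observation to
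the positive entries of the difference.

Section~\ref{notation} fixes the notation. Section~\ref{subbases}
contains the theorem and its proof, followed by two consequences.
Section~\ref{disc} comments on the hypothesis.

\section{Bounded contingency tables and basic moves}\label{notation}

A table is an $I\times J$ array $\bn=(n_{ij})$ of integers. We write
$T(\bn)$ for the list of its row and column sums, and we put
$\|\bn\|=\sum_{i,j}|n_{ij}|$. Given bounds
$b_{ij}\in\{0,1,2,\ldots\}\cup\{\infty\}$ and an observed table
$\bn_{\mathrm{obs}}$, the bounded fiber is
\[
\Fib=\left\{\bn \ | \ T(\bn)=T(\bn_{\mathrm{obs}}),\
0\le n_{ij}\le b_{ij}\mbox{ for all } i,j\right\}.
\]
The value $b_{ij}=\infty$ gives an unbounded cell, and $b_{ij}=0$ gives
a structural zero.

Let $\be_{ij}$ be the table with $1$ in the cell $(i,j)$ and $0$
elsewhere. A \emph{basic move} is a table
\begin{equation}\label{move}
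\mv=\be_{ij}-\be_{il}-\be_{kj}+\be_{kl},\qquad i\ne k,\quad j\ne l .
\end{equation}
Its row and column sums vanish, and $-\mv$ is also a basic move.

\begin{definition}
A \emph{path} of length $t$ is a sequence $\bn_0,\ldots,\bn_t$ of
tables in $\Fib$ in which consecutive tables differ by a basic move.
The basic moves form a \emph{Markov subbasis} for $\Fib$ if any two
tables in $\Fib$ are joined by a path.
\end{definition}

The term Markov subbasis comes from \cite{CDS}. Every table on a path
must respect both the lower and the upper bounds. For finite bounds,
this says that both layers of the $I\times J\times2$ table
$(\bn,\bb-\bn)$ remain nonnegative, which is the formulation in
\cite{RY}.

\section{Markov subbases for two-way tables with positive bounds}
\label{subbases}

We first illustrate one step of the argument.

\begin{example}
Let all bounds equal one, and consider
\[
\bu=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix},\quad
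\bv=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\quad
\bu-\bv=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix}.
\]
The move $\mv=\be_{11}-\be_{12}-\be_{21}+\be_{22}$ has the sign of
$\bu-\bv$ in three of its four cells. We cannot subtract it from $\bu$,
because the fourth cell $(2,1)$ is full. But then that cell is nonempty
in $\bv$, so we can add $\mv$ to $\bv$. The distance falls from $6$
to $4$.
\end{example}

Such a step is always available. The following statement is Theorem~3
of \cite{RY}, with unbounded cells allowed and with a bound on the
length of the path.

\begin{theorem}\label{main}
Suppose that $b_{ij}\ge1$ for all $i,j$. Then any two tables
$\bu,\bv\in\Fib$ are joined by a path of length at most
$\|\bu-\bv\|/2$. In particular, the basic moves form a Markov subbasis
for $\Fib$.
\end{theorem}

The next proposition locates the move.

\begin{proposition}\label{pattern}
Let $\bd$ be a nonzero table whose row and column sums vanish. Then
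there are rows $i\ne k$ and columns $j\ne l$ such that
\[
\begin{array}{ll}
d_{ij}>0, & d_{il}<0,\\
d_{kj}\le0, & d_{kl}>0.
\end{array}
\]
\end{proposition}

\begin{proof}
Choose a row $i$ with the largest number of positive entries. It has at
least one, since $\bd$ is nonzero and its entries sum to zero. Row $i$
sums to zero, so $d_{il}<0$ for some $l$. Column $l$ sums to zero, so
$d_{kl}>0$ for some $k\ne i$. If row $k$ were also positive wherever
row $i$ is positive, it would have more positive entries than row $i$.
Hence $d_{ij}>0\ge d_{kj}$ for some $j$, and $j\ne l$ because
$d_{il}<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\bd=\bu-\bv$. We use induction on $\|\bd\|$, the case $\bd=0$
being trivial. If $\bd\ne0$, take $i,j,k,l$ from
Proposition~\ref{pattern} and let $\mv$ be the move \eqref{move}.

In the three cells $(i,j)$, $(i,l)$ and $(k,l)$, the move $\mv$ has the
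same sign as $\bd$. In these cells the entries of $\bu-\mv$ and of
$\bv+\mv$ therefore lie between those of $\bu$ and $\bv$, and so they
respect the bounds. In the fourth cell we have $m_{kj}=-1$ and
$u_{kj}\le v_{kj}$.
\begin{itemize}
\item If $v_{kj}\ge1$, then $\bv+\mv\in\Fib$. Replace $\bv$ by
$\bv+\mv$.
\item If $v_{kj}=0$, then $u_{kj}=0<b_{kj}$, so $\bu-\mv\in\Fib$.
Replace $\bu$ by $\bu-\mv$.
\end{itemize}
In both cases the new difference is $\bd-\mv$. Compared with $\bd$, its
absolute value is smaller by one in three cells and larger by at most
one in the fourth, so $\|\bd-\mv\|\le\|\bd\|-2$. By induction, the new
pair is joined by a path of length at most $\|\bd\|/2-1$. Together with
the step just made, this gives the required path.
\end{proof}

The proof of the theorem is now complete. As a first consequence, the
same construction gives a sharp bound on the length. For zero-one
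tables, a formula for the minimum length is due to \cite{Walkup}.

\begin{corollary}
If all bounds are positive, then distinct tables $\bu,\bv\in\Fib$ are
joined by a path of length at most $\|\bu-\bv\|/2-1$. For every
$r\ge2$, some pair of $r\times r$ tables needs this many moves.
\end{corollary}

\begin{proof}
Each replacement above reduces the distance by at least $2$. The last
one has $\bd=\mv$ and reduces it by $4$, which gives the bound. If all
margins equal one, the tables are permutation matrices and each step of
a path is a transposition. The identity and an $r$-cycle are at
distance $2r$, and an $r$-cycle is not a product of fewer than $r-1$
transpositions.
\end{proof}

The equality of ideals on which the proof in \cite{RY} rests is a second
consequence. In the polynomial ring ${\mathbb R}[\bx,\overline{\bx}]$,
let ${\mathcal I}_M$ be generated by the binomials
\[
x_{ij}x_{kl}\overline x_{il}\overline x_{kj}
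-x_{il}x_{kj}\overline x_{ij}\overline x_{kl},
\qquad i\ne k,\quad j\ne l .
\]
Let ${\mathcal I}_A$ be the toric ideal of $I\times J\times2$ tables
with fixed two-way margins. It is the kernel of the monomial map
$\varphi$ given by $x_{ij}\mapsto r_ic_jt_{ij}$ and
$\overline x_{ij}\mapsto t_{ij}$, where $r_i$, $c_j$ and $t_{ij}$ are
new indeterminates.

\begin{corollary}
We have
$\bigl({\mathcal I}_M:\prod_{i,j}\langle x_{ij},\overline x_{ij}\rangle
\bigr)={\mathcal I}_A$.
\end{corollary}

\begin{proof}
The product ideal is generated by the monomials $z=\prod_{i,j}z_{ij}$
with $z_{ij}\in\{x_{ij},\overline x_{ij}\}$. Fix such a $z$. If
$zf\in{\mathcal I}_M$, then $\varphi(z)\varphi(f)=0$, so
$f\in{\mathcal I}_A$.

Conversely, the kernel of a monomial map is spanned by the differences
of monomials with equal images \citep[Lemma~4.1]{Sturmfels}. For
$\varphi$ these are the binomials
\[
f=\bx^{\bu}\overline{\bx}^{\,\bb-\bu}-\bx^{\bv}\overline{\bx}^{\,\bb-\bv},
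\]
where $\bb$ is finite, $0\le\bu,\bv\le\bb$ and $T(\bu)=T(\bv)$. The
binomial $zf$ has the same form with every bound increased by one, so
Theorem~\ref{main} gives a path between its two tables. The monomials
of two consecutive tables on this path differ by a monomial multiple of
a generator of ${\mathcal I}_M$. Summing along the path gives
$zf\in{\mathcal I}_M$.
\end{proof}

\section{Discussions}\label{disc}

The move in Theorem~\ref{main} is chosen from the signs of $\bu-\bv$
alone. For this reason one argument covers unbounded, partially bounded
and fully bounded tables, which are cases (i)--(iii) in the
classification of \cite{RY}. It includes Ryser's theorem as the case
$b_{ij}=1$.

Positivity of the bounds is used once, to raise the cell $(k,j)$ from
$0$ to $1$, and it cannot simply be dropped. For $3\times3$ tables with
structural zeros on the diagonal and all margins equal to one, the
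fiber has two elements, while every basic move changes a diagonal cell.
Rapallo and Yoshida ask which sets of structural zeros preserve
connectivity when the margins are positive. That is a separate
question, which we have not treated here.

\end{document}
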